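\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cS{{\mathcal S}}
\def\cZ{{\mathcal Z}}
\def\bR{{\mathbb R}}
\def\bE{{\mathbb E}}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An On-Policy Converse for the Feedback Capacity of Unifilar Channels, with Guarantees for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) is used to estimate the feedback capacity of channels with memory and large alphabets. A learned policy gives only an achievable rate, and the usual converses must be checked on the entire belief space or on a finite graph extracted from the policy. We prove that simulation alone gives a converse, for every strongly connected unifilar channel with a known law and a finite state set $\cS$. For any actor and critic, after a simple normalization of the critic, the Bellman residuals seen in $O(|\cS|^2\epsilon^{-1}\log|\cS|\log(1/\beta))$ steps of their own episodes bound the capacity from above, up to $\epsilon$ and with probability at least $1-\beta$. No exploration or mixing assumption is needed.

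This leads to an RL algorithm with linear function approximation whose running time is polynomial in the alphabet sizes, the number of features, the norm of the parameters and $1/\epsilon$. With high probability its output is an upper bound on the capacity. It exceeds the capacity by at most $\epsilon$ plus twice the error with which the features represent the supporting hyperplanes of the value function. If the features represent those of a discounted value function accurately enough, a nearly optimal input distribution can also be computed in polynomial time per channel use.
\end{abstract}

\section{Introduction}

The feedback capacity of a unifilar finite state channel (FSC) is the optimal average reward of a Markov decision process (MDP) whose state is the decoder's belief about the channel state \cite{PCVW,TM}. The belief lies in a simplex of dimension $|\cS|-1$, so dynamic programming on a grid takes time exponential in the number of channel states.

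Aharoni, Sabag and Permuter \cite{ASP1} proposed to replace the grid by reinforcement learning (RL). They reported, as a computational finding, that RL escapes this growth, and they used it to solve the ternary Ising channel. They later solved alphabets of up to eight letters and ran the method on alphabets of up to $150$ letters \cite{ASP2}. Their approach raises two questions.

The first is how to tell that the number returned by RL is close to the capacity. Simulating the learned policy gives a lower bound. For an upper bound, one extracts a finite \emph{Q-graph} from the policy and evaluates one of the bounds in \cite{SPP,HSAP}. This step loses its tightness when the policy is not described by a small graph, as happened for the Ising channel with more than eight letters \cite{ASP2}. The second question is whether RL finds the capacity in polynomial time when its function approximator is good enough. We know of no guarantee of either kind; see \cite{survey} for a recent survey.

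General RL theory does not supply one. In an arbitrary MDP, a poor policy can have zero Bellman error on every state that it visits. Error bounds therefore contain a coefficient that compares the sampling distribution with the distributions of other policies \cite{KL,Munos}. Similarly, the guarantee for sampling the Bellman inequalities in \cite{dFVR} uses a distribution that depends on an optimal policy. Even when the optimal value functions are linear in known features, there are exponential query lower bounds \cite{WAS} and computational hardness results \cite{KLLM}.

We answer both questions by using two special properties of the capacity MDP. An encoder that drives the outputs away from those the agent predicts pays the divergence between the two output laws. And wherever it drives them, it gains at most $\log|\cS|$ bits over a restart from a known channel state. Together, these force an agent that understates the capacity to expose its own error, with probability at least $1/(4|\cS|)$ in a short episode from a suitable initial state. The result is a Monte-Carlo converse for arbitrary networks that needs no Q-graph. Training on the exposed errors then gives a polynomial-time algorithm for critics that are linear in their parameters, accurate up to the approximation error of the class.

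The closest earlier work is the duality bound of \cite{HSAP}, whose Bellman inequality we use. What is new is that this inequality needs to be checked only on sampled histories. The factor $|\cS|$ plays the role of the number of sets in the Karp--Luby estimator for a union \cite{KLM}. For noiseless channels, where capacity is a counting problem, a polynomial-time sampling algorithm is known \cite{ACJR}. Information relaxation \cite{BSS} gives Monte-Carlo upper bounds for general MDPs, but it requires solving a control problem on every sample path. Our algorithm also uses standard tools: supporting hyperplanes of value functions \cite{PP}, a multiplicative update in the style of Blahut \cite{Blahut}, gradient steps on the Bellman error \cite{Baird}, and regret bounds \cite{CBL,Zink}.

Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:main} states the results. The converse is proved in Section~\ref{sec:converse}. Section~\ref{sec:rl} presents and analyzes the RL algorithm, and Section~\ref{sec:policy} constructs the input distribution. Section~\ref{sec:examples} gives the examples that delimit the results, and Section~\ref{sec:conc} concludes.

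\section{Notation and Problem Definition}\label{sec:pre}

\subsection{Notation}
Logarithms are to base $2$, except for $\ln$. We write $D(\cdot\|\cdot)$ for relative entropy and $\ip{\cdot}{\cdot}$ for the inner product. The simplex of distributions on $\cS$ is $\cZ$, its elements are called beliefs, and its vertices are $\delta_s$. The span of a function is $\operatorname{sp}(J)=\sup J-\inf J$. Running time counts real arithmetic operations (including $\exp$ and $\log$), random draws and feature evaluations.

\subsection{Unifilar state channels}
The alphabets $\cX,\cY,\cS$ are finite, with at least two elements each. In state $s$, the input $x$ produces the output $y$ with probability $W(y|x,s)$, and the state becomes $f(x,y,s)$. Both $W$ and $f$ are known. Throughout, the channel is strongly connected: every state can be reached from every other with positive probability.

An input distribution is a sequence $\{p(x_t|s_{t-1},y^{t-1})\}_{t\ge1}$. Its $k$-step reward from the belief $z$ is $\sum_{t=1}^k I(X_t,S_{t-1};Y_t|Y^{t-1})$, with $S_0\sim z$. Let $V_k(z)$ be the supremum of this reward.

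\begin{theorem}[{\cite{PCVW}}]\label{thm:cap}
If the initial state $s$ is known at both terminals, then $\Cfb=\lim_{k\to\infty}V_k(\delta_s)/k$. The limit is the same for all $s$.
\end{theorem}

We use the MDP of \cite{PCVW}, writing an action as a joint distribution $p$ on $\cS\times\cX$. Its $\cS$-marginal is $z^p$, its output distribution is $P_p$, and its reward is $r(p)=I(X,S;Y)$. The posterior of the next state given $Y=y$ is $z^p_y$, taken to be uniform if $P_p(y)=0$. For $\gamma\in(0,1]$ the Bellman operator is
\begin{equation}\label{eq:bellman}
(B_\gamma J)(z)=\sup_{p:\,z^p=z}\Big\{r(p)+\gamma\sum_yP_p(y)J(z^p_y)\Big\}.
\end{equation}
Then $V_k=B_1^k0$. For $\gamma<1$, the bounded fixed point $J_\gamma$ of $B_\gamma$ is the optimal discounted reward.

If $J$ is concave and continuous, then so is the expression in braces as a function of $p$, because $r$ is concave and $P_p(y)z_y^p$ is linear in $p$. Hence $V_k$ and $J_\gamma$ are concave and continuous.

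Iterating \eqref{eq:bellman} gives the standard bound
\begin{equation}\label{eq:U}
\Cfb\le U(J):=\sup_{z\in\cZ}\{(B_1J)(z)-J(z)\}
\end{equation}
for every bounded $J$. Equality holds if $J$ is a value function, that is, if $B_1J=J+\Cfb$.

\subsection{Agents and critics}
Let $T$ be a positive distribution on $\cY$, and let $w=(w_y)_{y\in\cY}$ be vectors in $\bR^{\cS}$. Define
\begin{equation*}
g_\gamma(s,x;T,w)=D\big(W(\cdot|x,s)\|T\big)+\gamma\sum_yW(y|x,s)\,w_y\big(f(x,y,s)\big).
\end{equation*}
Averaging over any action $p$ gives
\begin{equation}\label{eq:identity}
\sum_{s,x}p(s,x)\,g_\gamma(s,x;T,w)=r(p)+D(P_p\|T)+\gamma\sum_yP_p(y)\ip{w_y}{z^p_y}.
\end{equation}

A \emph{history} $h=(\sigma,y^t)$ consists of a start $\sigma\in\cS$ and a possibly empty output string. Appending $y$ gives the history $hy$. An \emph{agent} is any rule that assigns to each history a positive distribution $T_h$ on $\cY$ and a vector $v_h\in\bR^{\cS}$. Its \emph{residual} at $h$ is
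\begin{equation}\label{eq:residual}
\rho_\gamma(h)=\max_{s,x}\big\{g_\gamma\big(s,x;T_h,(v_{hy})_y\big)-v_h(s)\big\},
\end{equation}
and $\rho(h)$ means the case $\gamma=1$.

Put $a(s)=v_{(s)}(s)$, where $(s)$ is the history with start $s$ and no outputs. The agent is \emph{normalized} if $v_h(s)\ge a(s)$ for all $h$ and $s$. Any agent becomes normalized when $v_h(s)$ is replaced by $\max\{v_h(s),a(s)\}$.

The networks of \cite{ASP1} define an agent. The actor determines a belief $z_h$ and an output distribution $T_h$, which can be mixed with a little of the uniform distribution if it has zeros. The vector $v_h$ is the tangent plane of the learned value function at $z_h$. A Q-graph agent is one for which $T_h$ and $v_h$ depend only on the node reached by walking along the outputs in a finite labeled graph. For such agents, the duality bound of \cite{HSAP} reads
\begin{equation}\label{eq:duality}
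\Cfb\le\sup_h\rho(h).
\end{equation}

An \emph{episode} from $\sigma$ is the random sequence $h_0=(\sigma)$, $h_{t+1}=h_tY_{t+1}$, where $Y_{t+1}\sim T_{h_t}$. It is generated by the agent alone. The \emph{score} of an $n$-step episode is
\begin{equation}\label{eq:score}
\Lambda=\max_{1\le t\le n}\frac{\rho(h_0)+\dots+\rho(h_{t-1})-1}{t}\ \le\ \max_{t<n}\rho(h_t).
\end{equation}

A \emph{critic} is a bounded map $\psi:\cZ\to\bR^{\cS}$, which proposes a hyperplane at each belief. It is \emph{$\alpha$-accurate} for a function $J$ if, for some constant $b$ and all $z,z'\in\cZ$,
\begin{equation}\label{eq:accurate}
\ip{\psi(z')}{z}\ge J(z)+b,\qquad \ip{\psi(z)}{z}\le J(z)+b+\alpha .
\end{equation}
This holds if $\psi(z)$ is always within $\alpha/2$, in each coordinate, of a supporting hyperplane of $J$ at $z$. It also holds if $\psi$ gives the supporting hyperplanes of a concave function that is uniformly within $\alpha/2$ of $J$.

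A \emph{linear class} is a set of critics
\begin{equation*}
\Psi=\{\psi_\theta(z)=\Phi(z)\theta:\ \theta\in\bR^d,\ \|\theta\|_2\le L\},\qquad L\ge1,
\end{equation*}
where the feature matrix $\Phi(z)\in\bR^{\cS\times d}$ has rows of Euclidean norm at most $1$. The features are otherwise arbitrary. For example, they may come from the last hidden layer of a network.

\section{Main Results}\label{sec:main}

The first result replaces the supremum in \eqref{eq:duality} by a short simulation.

\begin{theorem}[On-policy converse]\label{thm:converse}
Fix a normalized agent and $n\ge1$, and let $\epsilon_n=\log(4|\cS|)/n$. There is a start $\sigma$ from which an $n$-step episode satisfies
\begin{equation}\label{eq:main}
\Pr\big(\Lambda\ge\Cfb-\epsilon_n\big)\ge\frac1{4|\cS|}.
\end{equation}
Consequently, let $\Lambda_{\max}$ be the largest score among $\lceil4|\cS|\ln(1/\beta)\rceil$ independent episodes from each start, where $\beta\in(0,1)$. With probability at least $1-\beta$,
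\begin{equation}\label{eq:mc}
\Cfb\le\Lambda_{\max}+\frac{\log(4|\cS|)}{n}.
\end{equation}
Moreover, for every $\epsilon>0$ some normalized agent has $\rho(h)\le\Cfb+\epsilon$ at all histories.
\end{theorem}

\begin{remark}
The agent need not be accurate or fully trained, and it may visit infinitely many beliefs. Its quality affects only the tightness of \eqref{eq:mc}. The number of steps does not depend on a mixing time or on the smallest transition probability. With $150$ states, $n=1000$ and $\beta=0.01$, the additive term is below $0.01$ bit and the simulation has about $4\cdot10^8$ steps, each of which evaluates $|\cY|$ vectors $v_{hy}$. For comparison, \cite{ASP2} used $10^8$ steps to evaluate an achievable rate.
\end{remark}

\begin{remark}
There is also a version for the mean residual. If $\Lambda\ge R$, then $\sum_{t<n}\max\{\rho(h_t)-R,0\}\ge1$. So if this sum has expectation below $1/(4|\cS|)$ from every start, Markov's inequality and \eqref{eq:main} give $\Cfb<R+\epsilon_n$. Taking $R$ to be the rate of a learned policy shows that a polynomially small Bellman error on its own episodes implies global near-optimality.
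\end{remark}

The second result is a rigorous form of the claim in \cite{ASP1} that RL estimates the feedback capacity.

\begin{theorem}[Estimating the capacity]\label{thm:rl}
Let $\Psi$ be a linear class and $\epsilon,\beta\in(0,1)$. The algorithm of Section~\ref{sec:algorithm} makes $\lceil(8L/\epsilon)^2\rceil$ parameter updates and runs in time polynomial in $|\cX|,|\cY|,|\cS|,d,L,1/\epsilon$ and $\log(1/\beta)$. Its output $\hat C$ has the following properties.
\begin{enumerate}
\item For any features, $\hat C\ge\Cfb$ with probability at least $1-\beta$.
\item If $\Psi$ contains an $\alpha$-accurate critic for a function $J$, then $\hat C\le U(J)+2\alpha+\epsilon$.
\end{enumerate}
In particular, if this $J$ is a value function, then $\Cfb\le\hat C\le\Cfb+2\alpha+\epsilon$ with probability at least $1-\beta$.
\end{theorem}

The algorithm is not given $J$ or $\alpha$. For a given $L$, the number of updates does not depend on the alphabets, and the approximation error is multiplied only by $2$.

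The third result produces an input distribution. Like the algorithm in \cite{ASP1}, it uses discounting.

\begin{theorem}[Finding an input distribution]\label{thm:policy}
Let $\gamma,\epsilon\in(0,1)$, and suppose that a linear class $\Psi$ contains an $\alpha$-accurate critic for $J_\gamma$. There is a randomized policy for the MDP whose expected long-run average reward, from every initial belief, is at least
\begin{equation}\label{eq:policy}
\Cfb-(1-\gamma)\operatorname{sp}(J_\gamma)-\frac{2\alpha}{1-\gamma}-\epsilon.
\end{equation}
Each of its actions is computed in time polynomial in $|\cX|,|\cY|,|\cS|,d,L,1/\epsilon$ and $1/(1-\gamma)$. If the state is the previous input, as in the Ising channel, then $\operatorname{sp}(J_\gamma)\le\log(|\cX||\cY|)$.
\end{theorem}

The random choices of this policy are independent of the message and are regarded as known to both terminals, as in random coding.

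The last result shows that \eqref{eq:main} is sharp up to a constant. It also shows that neither \eqref{eq:U} nor \eqref{eq:duality} is an efficient substitute for the simulation.

\begin{theorem}\label{thm:limits}
\mbox{}
\begin{enumerate}
\item For every $q\ge3$ and $n\ge1$, there are a channel with $q$ states and a normalized agent such that, from every start, $\max_{t<n}\rho(h_t)\le\Cfb-1$ with probability at least $1-2/q$.
\item Approximating $U(J)$ to within $1/(10|\cS|^2)$ is NP-hard, even when $J$ is concave and is the sum of the entropy and a quadratic form.
\item For every $K\ge2$, there is a channel with at most $2K^2+1$ states on which \eqref{eq:duality} exceeds $\Cfb$ by at least $1/(2K+2)$ for every Q-graph with at most $2^{K/2}$ nodes. On this channel, for every $\alpha\in(0,1)$, an explicit linear class with $d=1$ and $L=O(\log(K/\alpha))$ contains an $\alpha$-accurate critic for a function $J$ with $U(J)=\Cfb$.
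\end{enumerate}
\end{theorem}

\section{The On-Policy Converse}\label{sec:converse}

For a bounded function $J$ and a vector $v$, let
\begin{equation*}
G_J(v)=\sup_{z\in\cZ}\{J(z)-\ip{v}{z}\}.
\end{equation*}
This measures how far the hyperplane $v$ understates $J$. The first lemma shows that an understatement persists along the agent's own episode. The second limits how large it can become.

\begin{lemma}\label{lem:step}
For every bounded $J$, every $\gamma\in(0,1]$ and every history $h$,
\begin{equation*}
2^{G_{B_\gamma J}(v_h)}\le2^{\rho_\gamma(h)}\sum_yT_h(y)\,2^{\gamma G_J(v_{hy})}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $p$ be any action. By \eqref{eq:identity} and \eqref{eq:residual},
\begin{equation*}
r(p)+\gamma\sum_yP_p(y)\ip{v_{hy}}{z_y^p}-\ip{v_h}{z^p}\le\rho_\gamma(h)-D(P_p\|T_h).
\end{equation*}
Since $J(z^p_y)\le\ip{v_{hy}}{z^p_y}+G_J(v_{hy})$, it follows that
\begin{align*}
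r(p)+\gamma\sum_yP_p(y)J(z_y^p)-\ip{v_h}{z^p}
&\le\rho_\gamma(h)+\sum_yP_p(y)\log\frac{T_h(y)2^{\gamma G_J(v_{hy})}}{P_p(y)}\\
&\le\rho_\gamma(h)+\log\sum_yT_h(y)2^{\gamma G_J(v_{hy})},
\end{align*}
where the last step is Jensen's inequality. Take the supremum over $p$.
\end{proof}

\begin{lemma}\label{lem:restart}
Let $J$ be $V_k$ or $J_\gamma$. If $v(s)\ge a(s)$ for all $s$, then
\begin{equation*}
G_J(v)\le\log|\cS|+\max_s\{J(\delta_s)-a(s)\}.
\end{equation*}
\end{lemma}
\begin{proof}
Fix a belief $z$ and an input distribution. The $k$-step reward equals
\begin{equation*}
H(Y^k)-\sum_{t=1}^k\bE\,H\big(W(\cdot|X_t,S_{t-1})\big),
\end{equation*}
and $H(Y^k)\le\log|\cS|+H(Y^k|S_0)$. The reward is therefore at most $\log|\cS|$ plus the $z$-average of the $k$-step rewards of the same input distribution from the beliefs $\delta_s$. The discounted reward is the average of the $k$-step rewards with weights $(1-\gamma)\gamma^{k-1}$, so it obeys the same inequality. In both cases,
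\begin{equation}\label{eq:restart}
J(z)\le\log|\cS|+\sum_sz(s)J(\delta_s).
\end{equation}
Now subtract $\ip{v}{z}\ge\sum_sz(s)a(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $R=\Cfb-\epsilon_n$, and suppose that \eqref{eq:main} fails for every start. Let $\tau$ be the least $t\in\{0,\dots,n-1\}$ with $\sum_{i=0}^t(\rho(h_i)-R)\ge1$, and let $\tau=n$ if there is none. This is a stopping time, because $\rho(h_t)$ is determined by $h_t$. By \eqref{eq:score}, the events $\{\tau<n\}$ and $\{\Lambda\ge R\}$ coincide. Also, $\sum_{i<\tau}(\rho(h_i)-R)<1$ always. Hence, from every start,
\begin{equation*}
|\cS|\,\bE\,2^{\sum_{i<\tau}(\rho(h_i)-\Cfb)}
\le2|\cS|\,\bE\,2^{-\tau\epsilon_n}
\le2|\cS|\Big(\Pr(\tau<n)+\frac1{4|\cS|}\Big)<1.
\end{equation*}
Since $\tau\le n$ and there are finitely many starts, there exist $c<\Cfb$ and $\kappa<1$ such that
\begin{equation}\label{eq:kappa}
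|\cS|\,\bE\,2^{\sum_{i<\tau}(\rho(h_i)-c)}\le\kappa\qquad\text{from every start.}
\end{equation}

Define
\begin{equation*}
\mu_k=\max_s\{V_k(\delta_s)-a(s)\}-kc.
\end{equation*}
Fix $k\ge n$, and run the episode from a state $\sigma$ that attains this maximum. By Lemma~\ref{lem:step} and $V_{j+1}=B_1V_j$, the process
\begin{equation*}
Z_t=2^{\sum_{i<t}\rho(h_i)+G_{V_{k-t}}(v_{h_t})-kc},\qquad0\le t\le n,
\end{equation*}
is a submartingale. Taking $z=\delta_\sigma$ in the definition of $G$ gives $Z_0\ge2^{\mu_k}$. Lemma~\ref{lem:restart} gives
\begin{equation*}
Z_\tau\le|\cS|\,2^{\sum_{i<\tau}(\rho(h_i)-c)}\,2^{\mu_{k-\tau}}.
\end{equation*}
By optional stopping and \eqref{eq:kappa},
\begin{equation*}
2^{\mu_k}\le\bE Z_\tau\le\kappa\max_{k-n\le j\le k}2^{\mu_j}.
\end{equation*}
As $\kappa<1$, the maximum is not attained at $j=k$. Thus $\mu_k\le\max_{j<k}\mu_j$ for all $k\ge n$, so $(\mu_k)$ is bounded above. Then $V_k(\delta_s)\le kc+O(1)$ for every $s$, which contradicts Theorem~\ref{thm:cap}. This proves \eqref{eq:main}.

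The probability that $m$ independent episodes from the start in \eqref{eq:main} all miss its event is at most $e^{-m/(4|\cS|)}$. This gives \eqref{eq:mc}. The last assertion of the theorem is proved in Section~\ref{sec:tight}.
\end{proof}

\section{Estimating the Capacity using RL}\label{sec:rl}

We first turn an arbitrary critic into an agent, and then train the critic on the largest error that this agent meets.

\subsection{Background}
We use two standard regret bounds. Both hold for arbitrary sequences, including adaptively chosen ones.

\emph{Multiplicative weights} \cite[Thm.~2.2]{CBL}. Let $u_1,\dots,u_M$ be vectors indexed by a finite set $\mathcal A$, with entries in an interval of length $\Gamma$. Let $p_1$ be uniform and $p_{i+1}\propto p_ie^{\lambda u_i}$, where $\lambda=\Gamma^{-1}\sqrt{8\ln|\mathcal A|/M}$. Then
\begin{equation}\label{eq:mw}
\max_{o\in\mathcal A}\frac1M\sum_iu_i(o)\le\frac1M\sum_i\ip{p_i}{u_i}+\Gamma\sqrt{\frac{\ln|\mathcal A|}{2M}}.
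\end{equation}

\emph{Online gradient descent} \cite{Zink}, \cite[Ch.~14]{SSBD}. Let $F_1,\dots,F_N$ be convex and $\Gamma$-Lipschitz. Start at $\theta_1=0$. Obtain $\theta_{j+1}$ by a subgradient step on $F_j$ with step size $L/(\Gamma\sqrt N)$, followed by projection on the ball of radius $L$. Then, for every $\theta$ in the ball,
\begin{equation}\label{eq:ogd}
\frac1N\sum_jF_j(\theta_j)\le\frac1N\sum_jF_j(\theta)+\frac{\Gamma L}{\sqrt N}.
\end{equation}

\subsection{The actor}\label{sec:actor}
Fix $\gamma\in(0,1]$, $\eta\in(0,1)$ and a critic $\psi$ with entries in $[-L,L]$. Its clipped version is
\begin{equation*}
\psi^+(z)(s)=\max\{\psi(z)(s),\psi(\delta_s)(s)\}.
\end{equation*}
The agent of $\psi$ starts with $v_{(\sigma)}=\psi^+(\delta_\sigma)$. Given $v_h$, it computes $T_h$ and $(v_{hy})_y$ by the following procedure, in which
\begin{equation*}
\Gamma=4L+\log(2|\cY|/\eta),\qquad M=\big\lceil\Gamma^2\ln(|\cS||\cX|)/(2\eta^2)\big\rceil.
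\end{equation*}

\noindent\textbf{Actor:}
\begin{enumerate}
\item Let $p_1$ be uniform on $\cS\times\cX$.
\item For $i=1,\dots,M$, set
\begin{gather*}
T_i(y)=2^{-\eta}P_{p_i}(y)+\frac{1-2^{-\eta}}{|\cY|},\qquad w_{i,y}=\psi^+(z_y^{p_i}),\\
u_i(s,x)=g_\gamma(s,x;T_i,w_i)-v_h(s),
\end{gather*}
and obtain $p_{i+1}$ by multiplicative weights.
\item Return $T_h=\frac1M\sum_iT_i$ and $v_{hy}=\frac1M\sum_iw_{i,y}$.
\end{enumerate}

The actor optimizes the belief $z^p$ as well as the input, so its purpose is to find errors in the critic. Every $v_h$ is the average of $\psi^+$ over a known list of at most $M$ beliefs. Hence the agent is normalized, with $a(s)=\psi(\delta_s)(s)$.

For an action $p$ and a belief $z'$, define the temporal-difference error
\begin{equation}\label{eq:td}
\ell_\gamma(p,z';\psi)=r(p)+\gamma\sum_yP_p(y)\ip{\psi^+(z_y^p)}{z_y^p}-\ip{\psi(z')}{z^p}.
\end{equation}

\begin{lemma}\label{lem:actor}
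\mbox{}
\begin{enumerate}
\item At every history $h$, some iterate $p$ of the actor and some $z'$ in the list of $v_h$ satisfy $\rho_\gamma(h)\le\ell_\gamma(p,z';\psi)+2\eta$.
\item For a linear class, $\ell_\gamma(p,z';\psi_\theta)$ is convex and $2$-Lipschitz in $\theta$.
\item If $\psi$ satisfies \eqref{eq:accurate}, then for all $z$, $p$ and $z'$,
\begin{align*}
\ip{\psi^+(z)}{z}&\le J(z)+b+2\alpha,\\
\ell_\gamma(p,z';\psi)&\le(B_\gamma J-J)(z^p)+2\gamma\alpha-(1-\gamma)b.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
1) Since $1-2^{-\eta}\ge\eta/2$, the divergences in $u_i$ lie in $[0,\log(2|\cY|/\eta)]$. Thus \eqref{eq:mw} applies, and its last term is at most $\eta$. The function $g_\gamma$ is convex in $(T,w)$, so
\begin{equation*}
\rho_\gamma(h)\le\max_{s,x}\frac1M\sum_iu_i(s,x)\le\max_i\ip{p_i}{u_i}+\eta.
\end{equation*}
Expand $\ip{p_i}{u_i}$ by \eqref{eq:identity}, and note that $D(P_{p_i}\|T_i)\le\eta$. Finally, $v_h$ is an average of vectors $\psi^+(z')\ge\psi(z')$. Hence $\ip{v_h}{z^{p_i}}\ge\ip{\psi(z')}{z^{p_i}}$ for some $z'$ in its list.

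2) Each coordinate of $\psi_\theta(z)$ is linear and $1$-Lipschitz in $\theta$. Each coordinate of $\psi^+_\theta(z)$ is a maximum of two such functions. In \eqref{eq:td} the clipped coordinates have nonnegative weights of total $\gamma$, and the last term is linear and $1$-Lipschitz.

3) By \eqref{eq:accurate}, $\psi(\delta_s)(s)\le J(\delta_s)+b+\alpha\le\psi(z)(s)+\alpha$. So $\psi^+\le\psi+\alpha$, which gives the first inequality. Substituting it and $\ip{\psi(z')}{z^p}\ge J(z^p)+b$ into \eqref{eq:td} gives the second.
\end{proof}

\subsection{The training algorithm}\label{sec:algorithm}
\noindent\textbf{Initialization:} Set $\gamma=1$, $\eta=\epsilon/4$, $\theta_1=0$ and
\begin{equation*}
N=\lceil(2L/\eta)^2\rceil,\qquad n=\lceil\log(4|\cS|)/\eta\rceil,\qquad m=\lceil4|\cS|\ln(N/\beta)\rceil.
\end{equation*}
\textbf{Round $j=1,\dots,N$:}
\begin{enumerate}
\item Run $m$ episodes of $n$ steps from each start, using the agent of $\psi_{\theta_j}$. At every step, store a pair $(p,z')$ as in Lemma~\ref{lem:actor}.
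\item Choose the stored pair with the largest error under $\psi_{\theta_j}$. For this pair, let $F_j(\theta)=\ell_\gamma(p,z';\psi_\theta)$.
\item Obtain $\theta_{j+1}$ by one step of online gradient descent on $F_j$.
\end{enumerate}
\textbf{Output:} $\hat C=\min_jF_j(\theta_j)+3\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
Given the earlier rounds, the agent of round $j$ is fixed and normalized. By Theorem~\ref{thm:converse}, with probability at least $1-\beta/N$ some residual seen in this round is at least $\Cfb-\eta$. Lemma~\ref{lem:actor} then gives $F_j(\theta_j)\ge\Cfb-3\eta$. A union bound over the rounds proves the first claim.

If $\psi_{\theta^*}$ is $\alpha$-accurate for $J$, Lemma~\ref{lem:actor} gives $F_j(\theta^*)\le U(J)+2\alpha$ for every $j$, whichever pairs were stored. By \eqref{eq:ogd} with Lipschitz constant $2$,
\begin{equation*}
\min_jF_j(\theta_j)\le U(J)+2\alpha+\eta.
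\end{equation*}
This proves the second claim.

The actor is called $Nmn|\cS|$ times. Each call makes $M$ iterations, and each iteration needs $|\cY|$ evaluations of $\Phi$ and $O(|\cS||\cY|(|\cX|+d))$ operations. The stored pair is found among at most $M^2$ candidates, and the values $\psi_{\theta_j}(\delta_s)$ are computed once per round. The total is polynomial as claimed.
\end{proof}

\subsection{Agents that approach the capacity}\label{sec:tight}
We now prove the last assertion of Theorem~\ref{thm:converse}. Let $J=\frac1k\sum_{j=0}^{k-1}V_j$. A supremum of averages is at most the average of the suprema, so
\begin{equation*}
B_1J\le\frac1k\sum_{j=1}^kV_j=J+\frac{V_k}k.
\end{equation*}
By \eqref{eq:restart} and Theorem~\ref{thm:cap}, $U(J)\le\Cfb+\eta$ for large $k$.

The function $J$ is concave and continuous. By compactness, it is within $\eta$ of the minimum of finitely many linear functions that lie above it. Let $\psi(z)$ be one that attains the minimum at $z$. This critic is $\eta$-accurate for $J$. By Lemma~\ref{lem:actor}, its agent has $\rho(h)\le\Cfb+5\eta$ at all histories, and $\eta$ is arbitrary. \qed

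\section{Constructing an Input Distribution}\label{sec:policy}

Here $\gamma<1$. We use simulation to certify a hyperplane above $J_\gamma$ that is nearly tight at a prescribed belief. The policy acts greedily with respect to such hyperplanes.

\subsection{Certifying a hyperplane}
Fix a belief $z_0$ and $\eta\in(0,1)$. Give the agent of a critic $\psi$ one additional start $*$, with $v_{(*)}=\psi^+(z_0)$. Lemmas~\ref{lem:step} and~\ref{lem:actor}, and the inequality $v_h\ge a$, also hold for histories from this start. Put $\kappa=1-2^{-\eta}$, and let $n$ be the least integer with $\gamma^n\le\kappa/(2|\cS|)$.

\begin{lemma}\label{lem:discount}
Suppose that a number $R$ satisfies
\begin{equation}\label{eq:quantile}
\Pr\Big(\max_{t<n}\rho_\gamma(h_t)>R\Big)\le\frac{\kappa}{2|\cS|}
\end{equation}
from every start in $\cS\cup\{*\}$. Then $J_\gamma(z)\le\ip{\psi^+(z_0)}{z}+R/(1-\gamma)+\eta$ for all $z$.
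\end{lemma}
\begin{proof}
Let $\tau$ be the first $t<n$ with $\rho_\gamma(h_t)>R$, or $n$ if there is none. Define
\begin{equation*}
Z_t=2^{G_{J_\gamma}(v_{h_t})-R/(1-\gamma)},\qquad A=2^{\max_s\{J_\gamma(\delta_s)-a(s)\}-R/(1-\gamma)}.
\end{equation*}
For $t<\tau$, Lemma~\ref{lem:step} and $B_\gamma J_\gamma=J_\gamma$ give
\begin{equation*}
Z_t\le\bE[Z_{t+1}^\gamma\,|\,h_t]\le1-\gamma+\gamma\,\bE[Z_{t+1}\,|\,h_t].
\end{equation*}
So $\gamma^t(Z_t-1)$, stopped at $\tau$, is a submartingale. Lemma~\ref{lem:restart} gives $Z_\tau\le|\cS|A$. Hence, from every start,
\begin{equation*}
Z_0-1\le|\cS|A\,\bE\gamma^\tau\le|\cS|A\big(\Pr(\tau<n)+\gamma^n\big)\le\kappa A.
\end{equation*}
From a state that attains the maximum in $A$ we have $Z_0\ge A$, so $A\le1/(1-\kappa)$. From the start $*$ we therefore have $Z_0\le1/(1-\kappa)=2^\eta$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:oracle}
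Suppose that $\Psi$ contains an $\alpha$-accurate critic for $J_\gamma$. Given $z_0$ and $\eta,\beta\in(0,1)$, one can compute a vector $w$ such that
\begin{equation*}
\ip{w}{z_0}\le J_\gamma(z_0)+\frac{2\alpha+4\eta}{1-\gamma},\qquad\|w\|_\infty\le\frac{\log|\cY|+3L+3}{1-\gamma},
\end{equation*}
and, with probability at least $1-\beta$, $\ip{w}{z}\ge J_\gamma(z)$ for all $z$. The time is polynomial in the alphabet sizes, $d$, $L$, $1/\eta$, $1/(1-\gamma)$ and $\log(1/\beta)$.
\end{lemma}
\begin{proof}
Run the rounds of Section~\ref{sec:algorithm} with discount $\gamma$, the additional start, the above $n$, and
\begin{equation*}
N=\lceil(3L/\eta)^2\rceil,\qquad m=\lceil(2|\cS|/\kappa)\ln(N/\beta)\rceil.
\end{equation*}
Take the gradient steps on
\begin{equation*}
\tilde F_j(\theta)=\ip{\psi_\theta^+(z_0)}{z_0}+\frac{F_j(\theta)}{1-\gamma},
\end{equation*}
which is convex and $3/(1-\gamma)$-Lipschitz. For the round $j$ with the smallest $\tilde F_j(\theta_j)$, return
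\begin{equation*}
w=\psi_{\theta_j}^+(z_0)+\Big(\frac{F_j(\theta_j)+2\eta}{1-\gamma}+\eta\Big)\mathbf 1 .
\end{equation*}
The norm bound follows from $|F_j|\le\log|\cY|+2L$.

If $\psi_{\theta^*}$ is the accurate critic, Lemma~\ref{lem:actor} gives, in every round,
\begin{equation*}
\tilde F_j(\theta^*)\le J_\gamma(z_0)+b+2\alpha+\frac{2\gamma\alpha-(1-\gamma)b}{1-\gamma}=J_\gamma(z_0)+\frac{2\alpha}{1-\gamma}.
\end{equation*}
The last term of \eqref{eq:ogd} is at most $\eta/(1-\gamma)$. This proves the bound on $\ip{w}{z_0}$.

Finally, condition on the past of round $j$, and let $R_j$ be the least number that satisfies \eqref{eq:quantile} from every start. It exists because there are finitely many $n$-step episodes. By minimality, from some start $\max_{t<n}\rho_\gamma(h_t)\ge R_j$ with probability greater than $\kappa/(2|\cS|)$. So, with probability at least $1-\beta/N$, the round sees such a residual, and then $R_j\le F_j(\theta_j)+2\eta$. Lemma~\ref{lem:discount} and a union bound complete the proof.
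\end{proof}

\subsection{The policy}
\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Let $\eta=\epsilon(1-\gamma)/7$, and let
\begin{equation*}
Q_\gamma(p)=r(p)+\gamma\sum_yP_p(y)J_\gamma(z_y^p).
\end{equation*}
At the belief $z$, run the actor of Section~\ref{sec:actor} with three changes:
\begin{itemize}
\item The vector $v_h$ is replaced by $0$.
\item The iterates have the form $p_i(s,x)=z(s)p_i(x|s)$, with a separate multiplicative update for each $s$.
\item The vector $w_{i,y}$ is given by Lemma~\ref{lem:oracle} at $z_0=z_y^{p_i}$.
\end{itemize}
By the norm bound in that lemma, a polynomial $M$ makes the last term of \eqref{eq:mw} at most $\eta$. Choose $\beta$ so that all $M|\cY|$ calls succeed together with probability at least $1-\eta/\log|\cY|$. The policy plays $\bar p=\frac1M\sum_ip_i$.

Suppose that all calls succeed, and let $p^*$ be an optimal action at $z$. By \eqref{eq:identity}, $J_\gamma(z)=Q_\gamma(p^*)\le\ip{p^*}{u_i}$ for every $i$. Hence
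\begin{equation*}
J_\gamma(z)\le\frac1M\sum_i\ip{p_i}{u_i}+\eta
\le\frac1M\sum_iQ_\gamma(p_i)+2\eta+\frac{2\alpha+4\eta}{1-\gamma}
\le Q_\gamma(\bar p)+\frac{2\alpha+6\eta}{1-\gamma}.
\end{equation*}
The three steps use \eqref{eq:mw} for each $s$, then \eqref{eq:identity} with Lemma~\ref{lem:oracle}, and then the concavity of $Q_\gamma$. If a call fails, we still have $J_\gamma(z)-Q_\gamma(\bar p)\le\log|\cY|/(1-\gamma)$.

Along the beliefs $z_t$ and actions $\bar p_t$ of the policy, it follows that
\begin{equation*}
\bE\,r(\bar p_t)\ge\bE J_\gamma(z_t)-\gamma\,\bE J_\gamma(z_{t+1})-\frac{2\alpha}{1-\gamma}-\epsilon .
\end{equation*}
Summing over $t$ shows that the average reward is at least $(1-\gamma)\min J_\gamma-2\alpha/(1-\gamma)-\epsilon$. On the other hand, $B_1J_\gamma\le J_\gamma+(1-\gamma)\max J_\gamma$, so \eqref{eq:U} gives $\Cfb\le(1-\gamma)\max J_\gamma$. Together these prove \eqref{eq:policy}.

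If the state is the previous input, a constant input moves any belief to any chosen vertex. With \eqref{eq:restart}, this gives
\begin{equation*}
\min J_\gamma\ge\gamma\max_sJ_\gamma(\delta_s)\ge\gamma(\max J_\gamma-\log|\cX|).
\end{equation*}
Since $(1-\gamma)\max J_\gamma\le\log|\cY|$, the bound on the span follows.
\end{proof}

\section{Examples: Proof of Theorem~\ref{thm:limits}}\label{sec:examples}

\subsection{The detection probability}
Consider the delay channel $Y=S$, $S'=X$ on $q$ letters. Its capacity is $\log q$.

At the start $\sigma$, let $T(\sigma)=2/q$, and spread the remaining mass evenly. Let $v(\sigma)=0$, and let the other coordinates of $v$ be large. At all later histories let $T$ be uniform. For $t\ge1$, let $v_{h_t}$ be the zero vector if $Y_1=\sigma$, and the constant vector $\max\{n-t,0\}$ otherwise.

This agent is normalized, with $a=0$. If the large coordinates are large enough, then $\rho(h_0)=\log q-1$. If $Y_1\ne\sigma$, which has probability $1-2/q$, then also $\rho(h_t)=\log q-1$ for $1\le t<n$. This proves part 1.

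\subsection{Checking all beliefs}
On the same channel, $(B_1J)(z)=H(z)+\max J$. Let $A$ be the adjacency matrix of a graph on $q$ vertices with clique number $\omega$, and put $J(z)=H(z)-\frac12z^{\mathsf T}Az$.

The function $J$ is concave. Indeed, the second derivative of $H$ in a direction $u$ is at most $-\sum_su(s)^2/z(s)\le-\|u\|_1^2$, while $|u^{\mathsf T}Au|\le\|u\|_1^2$.

The Motzkin--Straus theorem \cite{MS} states that $\max_zz^{\mathsf T}Az=1-1/\omega$. Therefore
\begin{equation*}
U(J)=\max J+\tfrac12(1-1/\omega).
\end{equation*}
Convex programming approximates $\max J$ to within $1/(10q^2)$ in polynomial time. The possible values of the second term differ by at least $1/(2q^2)$. An approximation of $U(J)$ to within $1/(10q^2)$ thus determines $\omega$. This proves part 2.

\subsection{Comparison with Q-graphs}
The channel is noiseless and works in frames of $K+1$ uses. An input consists of an index in $\{1,\dots,K\}$ and a bit. In the first $K$ uses the channel outputs the input bits $E_1,\dots,E_K$. It stores the index $I$ of the first input, and it stores the bit $E_I$ when that bit arrives. In the last use it outputs $(I,E_I)$ and clears its memory. The state consists of the position in the frame and the stored data. The channel is strongly connected and has at most $2K^2+1$ states.

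Each frame has $K2^K$ possible output strings, so $\Cfb\ge C:=(K+\log K)/(K+1)$. The old state $S$ is determined by the output $Y$ and the new state $S'$. Hence every action $p$ satisfies
\begin{equation*}
r(p)+\sum_yP_p(y)H(z_y^p)-H(z^p)=H(Y,S')-H(S)=H(Y,S'|S)\le\sum_sz^p(s)\log\nu(s).
\end{equation*}
Here $\nu(s)$ is the number of possible pairs $(y,s')$. It equals $2K$ in the first position, $1$ in the last, and $2$ elsewhere.

The values of $\log\nu-C$ sum to zero over a frame. So there is a function $c$ of the position, of size $O(\log K)$, with $c(s)=c(s')+\log\nu(s)-C$ on every transition. Then $J(z)=H(z)+\ip{c}{z}$ has $U(J)\le C$, and so $U(J)=\Cfb=C$. The critic
\begin{equation*}
\psi(z)(s)=c(s)-\log\Big(2^{-\alpha}z(s)+\frac{1-2^{-\alpha}}{|\cS|}\Big)
\end{equation*}
is $\alpha$-accurate for $J$, and its entries are $O(\log(K/\alpha))$. After rescaling, it is the required feature.

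Now take a Q-graph agent with at most $2^{K/2}$ nodes. Feed the channel independent uniform inputs, and let $Q_t$ be the node reached after $t$ outputs. Taking expectations in \eqref{eq:residual} along the actual states and inputs, the terms in $v$ telescope. Thus $\sup_h\rho(h)$ is at least the long-run average of
\begin{equation*}
\bE[-\log T_{Q_{t-1}}(Y_t)]\ge H(Y_t|Q_{t-1}).
\end{equation*}
This entropy is $1$ in each of the first $K$ uses of a frame. In the last use, $I$ is independent of $E^K$ and the current node $Q$ taken together, so the entropy is
\begin{equation*}
\log K+\frac1K\sum_{i=1}^KH(E_i|Q)\ge\log K+\frac{H(E^K|Q)}K\ge\log K+\frac12 .
\end{equation*}
Hence $\sup_h\rho(h)\ge C+1/(2K+2)$. This proves part 3. \qed

\section{Conclusions}\label{sec:conc}
For strongly connected unifilar channels with a known law, an upper bound on the feedback capacity can be obtained in the same way as an achievable rate, by simulating the learned agent. The bound holds with any prescribed confidence, applies to arbitrary networks, and needs a number of steps nearly quadratic in the number of channel states. For linear classes of critics, it yields polynomial-time algorithms for the capacity and for an input distribution, with errors controlled by the accuracy of the class.

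We have not shown that a small accurate class exists for every channel, or for the Ising channel with more than eight letters, and we report no experiments. The convergence guarantee covers only critics that are linear in their parameters. Natural next steps are to apply Theorem~\ref{thm:converse} to networks trained on large Ising channels, and to identify families of channels whose value functions have few features.

\begin{thebibliography}{99}
\bibitem{PCVW} H.~Permuter, P.~Cuff, B.~Van Roy, and T.~Weissman, ``Capacity of the trapdoor channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008.
\bibitem{TM} S.~Tatikonda and S.~Mitter, ``The capacity of channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~1, 2009.
\bibitem{ASP1} Z.~Aharoni, O.~Sabag, and H.~H. Permuter, ``Computing the feedback capacity of finite state channels using reinforcement learning,'' arXiv:2001.09685, 2020.
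\bibitem{ASP2} Z.~Aharoni, O.~Sabag, and H.~H. Permuter, ``Reinforcement learning evaluation and solution for the feedback capacity of the Ising channel with large alphabet,'' arXiv:2008.07983, 2020.
\bibitem{SPP} O.~Sabag, H.~H. Permuter, and H.~D. Pfister, ``A single-letter upper bound on the feedback capacity of unifilar finite-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~3, 2017.
\bibitem{HSAP} B.~Huleihel, O.~Sabag, Z.~Aharoni, and H.~H. Permuter, ``The duality upper bound for finite-state channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~5, 2025.
\bibitem{survey} D.~Tsur, O.~Sabag, N.~Kashyap, H.~Permuter, and G.~Kramer, ``Directed information: Estimation, optimization and applications in communications and causality,'' arXiv:2602.09711, 2026.
\bibitem{KL} S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
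\bibitem{Munos} R.~Munos, ``Performance bounds in $L_p$-norm for approximate value iteration,'' \emph{SIAM J. Control Optim.}, vol.~46, no.~2, 2007.
\bibitem{dFVR} D.~P. de Farias and B.~Van Roy, ``On constraint sampling in the linear programming approach to approximate dynamic programming,'' \emph{Math. Oper. Res.}, vol.~29, no.~3, 2004.
\bibitem{WAS} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari, ``Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions,'' in \emph{Proc. ALT}, 2021.
\bibitem{KLLM} D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan, ``Computational-statistical gap in reinforcement learning,'' in \emph{Proc. COLT}, 2022.
\bibitem{KLM} R.~M. Karp, M.~Luby, and N.~Madras, ``Monte-Carlo approximation algorithms for enumeration problems,'' \emph{J. Algorithms}, vol.~10, no.~3, 1989.
\bibitem{ACJR} M.~Arenas, L.~A. Croquevielle, R.~Jayaram, and C.~Riveros, ``\#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes,'' \emph{J. ACM}, vol.~68, no.~6, 2021.
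\bibitem{BSS} D.~B. Brown, J.~E. Smith, and P.~Sun, ``Information relaxations and duality in stochastic dynamic programs,'' \emph{Oper. Res.}, vol.~58, no.~4, 2010.
\bibitem{PP} M.~V.~F. Pereira and L.~M.~V.~G. Pinto, ``Multi-stage stochastic optimization applied to energy planning,'' \emph{Math. Program.}, vol.~52, 1991.
\bibitem{Blahut} R.~E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~4, 1972.
\bibitem{Baird} L.~Baird, ``Residual algorithms: Reinforcement learning with function approximation,'' in \emph{Proc. ICML}, 1995.
\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{Zink} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{SSBD} S.~Shalev-Shwartz and S.~Ben-David, \emph{Understanding Machine Learning}. Cambridge Univ. Press, 2014.
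\bibitem{MS} T.~S. Motzkin and E.~G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, 1965.
\end{thebibliography}

\end{document}
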